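# The Price of Instantaneous Effects: Depth-Robustness Governs the Number of Experiments in Temporal Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal causal representation learning recovers latent variables from sequences in which an agent intervenes on them. Without instantaneous effects, $\lfloor\log_2K\rfloor+2$ intervention regimes identify $K$ variables under a time variability assumption. The identifiability theorem of iCITRIS asserts that equally small designs suffice with instantaneous effects. We show that they do not, and determine the worst-case cost. Suppose that the instantaneous edges are known to lie in a DAG $G$, and that each target is visible in the effect of its own intervention. The optimal number of regimes is then $\Theta(\delta(G)+\log K)$, where $\delta(G)=\min_S(|S|+\operatorname{depth}(G-S))$ measures the depth-robustness of $G$. For a chain, this is $\Theta(\sqrt K)$. Without visibility, we characterize the identifying designs exactly and find their minimum size up to one regime. Without knowledge of $G$, exactly $K+1$ regimes are needed under visibility, and no design suffices under time variability alone.

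## 1 Introduction

An agent that learns causal variables from video must decide which combinations of variables to intervene on. We call each combination a *regime*. One attraction of temporal data is that few regimes may be enough, because the previous frame supplies variation of its own. When the variables are independent given the previous frame, logarithmically many regimes suffice (Lippe et al., 2022; 2023b).

This independence fails when effects are faster than the camera. Consider a train of gears: turning the first one moves all the others within a single frame. iCITRIS (Lippe et al., 2023a) handles such systems through *partially-perfect* interventions, which detach a variable from its instantaneous parents but may retain its dependence on the past. Its main theorem asks of the design only that no intervention indicator be a function of another. If this were enough, instantaneous effects would require no additional regimes.

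We show that they can raise the number of regimes from logarithmic to linear, and we identify the graph parameter responsible. One comparison between regimes can either isolate a single variable or strip off a layer of variables that have no remaining parents. The cheapest strategy therefore isolates a few variables until the rest of the graph is shallow. Our contributions are:

- We give a linear Gaussian counterexample for every design with at most $K$ regimes. Hence, the iCITRIS theorem needs further hypotheses.
- For every DAG of admissible instantaneous edges, we prove matching lower and upper bounds. They are governed by depth-robustness if targets are visible, and by depth otherwise.
- We settle the case in which nothing is known about the graph. Without visibility, a single process can have an exact explanation in each of the $K!$ causal orders.

**Related Work** The count $\lfloor\log_2K\rfloor+2$ is due to Lippe et al. (2022). BISCUIT (Lippe et al., 2023b) obtains it under time variability, even for unknown targets, but excludes instantaneous effects. Other logarithmic bounds use linear mixing with interventions that fix their targets (Bing et al., 2024; Lee et al., 2026), or counterfactual pairs (Cao et al., 2026). Li et al. (2025) and Yamada et al. (2026) allow instantaneous effects under sparsity and second-order variability conditions.

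For non-temporal data, $K$ single-target interventions are necessary in general (Squires et al., 2023; Wendong et al., 2023). Buchholz et al. (2023) and Varıcı et al. (2024) give further counterexamples with few environments. Wendong et al. also prove sufficiency for a known graph, while von Kügelgen et al. (2023) treat unknown graphs using genericity or paired interventions. These lower bounds do not apply under time variability, where the past supplies infinitely many distributions per regime. To our knowledge, ours are the first superlogarithmic lower bounds in that setting, and the first to involve depth-robustness (Erdős et al., 1975; Valiant, 1977).

## 2 Relevant Background and Definitions

We use the iTRIS setting of Lippe et al. (2023a) with $K\ge2$ scalar variables and no observation noise. In all regime counts, logarithms have base two.

### 2.1 Systems and Designs

Write $c\in\mathbb R^K$ for the current latent state and $u\in\mathbb R^K$ for the previous one. Under the regime $I\in\{0,1\}^K$, a **system** $\mathcal S=\langle p,q,h\rangle$ has the transition density

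$$P(c\mid u,I)=\prod_{j:I_j=0}p_j(c_j\mid c_{\mathrm{pa}(j)},u)\prod_{j:I_j=1}q_j(c_j\mid u).\tag{1}$$

All densities are smooth and positive, and the instantaneous parent sets $\mathrm{pa}(j)$ form a DAG. We observe $I$ and $X=h(C)$, where $h$ is an unknown smooth embedding.

A **design** is a set $\mathcal D$ of regimes on which no $I_j$ is a function of another $I_i$. This is condition (3) of the iCITRIS theorem. The observational regime counts towards $|\mathcal D|$ if it is used.

A **contrast** is an element of $\Lambda=\operatorname{span}\{I-I':I,I'\in\mathcal D\}$, so $\dim\Lambda\le|\mathcal D|-1$. The condition on designs is equivalent to:

$$\text{for all }i\ne j,\text{ some contrast has }\lambda_i=0\ne\lambda_j.\tag{2}$$

Indeed, if $I_j$ is not a function of $I_i$, then two regimes agree at $i$ and differ at $j$. If it is a function of $I_i$, that function is affine, so $\lambda_i=0$ forces $\lambda_j=0$.

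Two systems are **equivalent** under $\mathcal D$ if they have the same observation space and the same observed transitions. In terms of $f=\hat h^{-1}\circ h$, this means

$$P(c\mid u,I)=\hat P(f(c)\mid f(u),I)\,|\det Df(c)|\qquad\text{for all }I\in\mathcal D.\tag{3}$$

A design **identifies** a class of systems if $f$ is componentwise, i.e., each $f_j$ depends only on $c_j$, for every equivalent pair in the class. Our positive results also recover the instantaneous and temporal graphs.

### 2.2 Variability Assumptions and Model Classes

Let $\Delta_j(c,u)=\ln q_j-\ln p_j$ be the effect of intervening on $C_j$. All derivatives are taken in $c$, and $e_j$ is the $j$-th unit vector. We consider two assumptions, each required for $c$ in a dense open set.

**(T) Time variability.** The $K$ functions $u\mapsto\partial_j\Delta_j(c,u)$ are linearly independent.

**(V) Visibility.** For every $j$, the vectors $\nabla\Delta_j(c,u)$, $u\in\mathbb R^K$, span a space that contains $e_j$.

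Assumption (T) is the time variability condition of BISCUIT. Assumption (V) says that a change in $C_j$ cannot be hidden from $\Delta_j$ by a change in its parents. For a variable without instantaneous parents, it follows from (T).

Both assumptions hold on every graph for the dynamics $C_j^{t+1}=\mu_j(C^{t+1}_{\mathrm{pa}(j)})+\alpha C_j^t+\epsilon_j$ with $\alpha\neq0$, standard Gaussian noise and standard Gaussian interventions. This can be read off from $\nabla\Delta_j=-c_je_j+(c_j-\mu_j-\alpha u_j)(e_j-\nabla\mu_j)$.

We express prior knowledge by a DAG $G$ of *admissible* instantaneous edges. The true graph is an unknown subgraph of $G$. The empty graph excludes instantaneous effects, while a complete DAG specifies only a causal order.

**Definition.** The class $\mathcal T(G)$ consists of the systems that satisfy (T) and whose instantaneous edges lie in $G$. The class $\mathcal V(G)$ additionally requires (V). We write $m_T(G)$ and $m_V(G)$ for the minimum sizes of designs that identify these classes. The unions of these classes over all DAGs are $\mathcal T(*)$ and $\mathcal V(*)$.

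## 3 The Number of Regimes under Instantaneous Effects

We first show in a simple model why condition (2) is too weak, and then state the general results.

### 3.1 Hidden Symmetries in Linear Gaussian Systems

A **hidden symmetry** is a diffeomorphism $\Phi$ that is not componentwise and satisfies (3) with $f=\Phi$ and $\hat P=P$. The systems $\langle p,q,h\rangle$ and $\langle p,q,h\circ\Phi^{-1}\rangle$ are then equivalent. Their latent dynamics are identical, so even knowing all mechanisms would not tell them apart.

**Proposition 1.** *If $\Lambda\ne\mathbb R^K$, some linear Gaussian system satisfying (T) and (V) has a linear hidden symmetry.*

*Proof.* Choose $\gamma\neq0$ orthogonal to $\Lambda$, with all $|\gamma_j|<1$. By (2), its support $A$ has at least three elements. Fix $o\in A$, let $A'=A\setminus\{o\}$, and put $w_j=1+\gamma_jI_j$. The sum $\tau=\sum_{j\in A}w_j$ is the same in every regime.

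Fix $\varepsilon\ne0$. For $j\in A'$, put $y_j(c)=c_j-(1+\gamma_j)c_o$ and $a_j=\varepsilon y_j(u)$. Define a star with center $o$ by

$$C_o\sim\mathcal N\Big(-\frac1{w_o}\sum_{j\in A'}a_j,\ \frac1{w_o}\Big),\qquad C_j\mid C_o\sim\mathcal N\big(a_j+(1-I_j)\gamma_jC_o,\ w_j\big).$$

For $j\notin A$, take $C_j\sim\mathcal N(\varepsilon u_j,1+I_j)$ and $y_j(c)=c_j$.

The residual of $j\in A'$ equals $y_j(c)-a_j+w_jc_o$. Expanding the squares gives

$$-2\ln P(c\mid u,I)=\tau c_o^2+2c_o\sum_{j\in A'}y_j(c)+H_I(y(c),y(u))$$

for some function $H_I$. Let $\Phi$ fix $y$ and send $c_o$ to $-c_o-\frac2\tau\sum_{j\in A'}y_j(c)$. This reflection preserves the expression above, and its $o$-th component depends on every $c_j$ with $j\in A'$. So it is a hidden symmetry.

Up to terms that do not depend on $c$,

$$\Delta_o=-\frac{\gamma_o}2c_o^2,\qquad \Delta_j=\frac{\gamma_j}{2(1+\gamma_j)}(y_j(c)-a_j)^2-\frac{\gamma_j}2c_o^2\quad(j\in A'),$$

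and $\Delta_j=\frac14(c_j-\varepsilon u_j)^2$ outside $A$. Let $c_o\ne0$. As a function of $u$, $\partial_o\Delta_o$ is a nonzero constant, and every other $\partial_j\Delta_j$ is a nonconstant affine function of $y_j(u)$. This gives (T). For $j\in A'$, the gradients of $\Delta_j$ span the plane of $e_j$ and $e_o$, which gives (V). ∎

The smallest instance is $\mathcal D=\{000,101,011\}$ with $\gamma=(\frac12,\frac12,-\frac12)$.

These systems also satisfy the assumptions of iCITRIS, with faithfulness understood for each transition (Appendix A.6). A scalar has no nontrivial smooth split, so its minimal causal variable is the variable itself. No learned model can therefore identify both of the equivalent systems, and Theorem 3.4 of Lippe et al. (2023a) fails for them. Its proof excludes relations between two indicators, but a linear relation among three can already hide a symmetry.

### 3.2 Matching Lower and Upper Bounds

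The **depth** of a vertex is the number of vertices on the longest directed path that ends in it. The depth of a graph is the largest such number, or zero if it has no vertices. Define

$$\delta(G)=\min_{S\subseteq[K]}\big(|S|+\operatorname{depth}(G-S)\big).$$

**Theorem 2.** *For every DAG $G$,*

$$\max\{\delta(G)+1,\ \lfloor\log K\rfloor+2\}\ \le\ m_V(G)\ \le\ 2\delta(G)+\lceil\log K\rceil+1.$$

The two terms of $\delta$ correspond to two kinds of contrasts. For a nonempty set $A\subseteq[K]$, let $\operatorname{src}(A)$ be the set of its vertices that have no $G$-parent in $A$. A contrast $\lambda$ is

- a **source probe** of $A$ if $\emptyset\ne A\cap\operatorname{supp}\lambda\subseteq\operatorname{src}(A)$;
- a **point probe** of $A$ if $|A\cap\operatorname{supp}\lambda|=1$.

Intuitively, (T) makes source probes informative, and (V) does the same for point probes. Without (V), only source probes remain, and we obtain an exact criterion.

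**Theorem 3.** *A design identifies $\mathcal T(G)$ if and only if every nonempty set has a source probe. Let $n_\ell$ be the number of vertices of depth at least $\ell$. With maxima over $1\le\ell\le\operatorname{depth}(G)$,*

$$1+\max_\ell\big(\ell+\lfloor\log n_\ell\rfloor\big)\ \le\ m_T(G)\ \le\ 1+\max_\ell\big(\ell+\lceil\log n_\ell\rceil\big).$$

Finally, we remove all prior knowledge of the graph.

**Theorem 4.** *(a) A design identifies $\mathcal V(*)$ if and only if $\Lambda=\mathbb R^K$. The minimum number of regimes is exactly $K+1$.*

*(b) No design identifies $\mathcal T(*)$. This class contains $K!$ systems, one for each complete DAG, that are equivalent under all $2^K$ regimes, and no two of which are related componentwise. No larger such family exists.*

The proofs in Appendix A have three steps. We construct a hidden symmetry on any set that has no probe. We then show that suitable probes let us remove the variables one at a time. Finally, we count the regimes needed to supply these probes.

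## 4 Consequences for Common Graph Structures

The table evaluates our bounds. It includes the chain, random and full structures of the iCITRIS benchmark, here used as graphs of admissible edges.

| Admissible instantaneous edges | Under (T) and (V) | Under (T) alone |
|---|---|---|
| None | $\lfloor\log K\rfloor+2$ | $\lfloor\log K\rfloor+2$ |
| Chain | $\Theta(\sqrt K)$ | $K+1$ |
| Worst DAG with in-degree at most two | $\Omega\big(\frac K{\log K}\big)$ and $O\big(\frac{K\log\log K}{\log K}\big)$ | $K+1$ |
| Random DAG, with high probability | $\Theta(K)$ | $\Theta(K)$ |
| Full DAG | $K+1$ | $K+1$ |
| No prior knowledge | $K+1$ | impossible |

**Empty and full graphs.** For the empty graph, every design passes the criterion of Theorem 3, which recovers the known count. For the full graph, $\delta=K$. For every graph, $m_V\le m_T\le K+1$, because $n_\ell\le K-\ell+1$.

**Chain.** Deleting $s$ vertices leaves at most $s+1$ paths. Hence $\delta=\min_s\big(s+\lceil\frac{K-s}{s+1}\rceil\big)=2\sqrt K+O(1)$.

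**Random graph.** Include each forward edge of a fixed order independently with probability $1/2$. For a fixed $S$ with $|S|\le K/4$, a greedy scan finds a path in $G-S$ with $1+\mathrm{Bin}(K-|S|-1,\frac12)$ vertices. This number is below $K/4$ with probability $e^{-\Omega(K)}$. For a small constant $\eta>0$, a union bound over all $S$ with $|S|\le\eta K$ gives $\delta\ge\eta K$ with high probability.

**Sparse graphs.** Valiant (1977) showed that a DAG with $M$ edges and depth at most $2^k$ can be reduced to depth at most $2^{k-r}$ by deleting at most $rM/k$ edges. Take $k=\lceil\log K\rceil$ and $r=\lceil\log k\rceil$, and delete one endpoint of each such edge. This gives $\delta=O(K\log\log K/\log K)$ whenever $M=O(K)$.

Conversely, Alwen et al. (2017) give DAGs of in-degree two that retain depth $\Omega(K)$ after any $\eta K/\log K$ vertex deletions, for a constant $\eta>0$. These graphs have $\delta=\Omega(K/\log K)$.

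## 5 Conclusion and Discussion

Under the variability assumption that permits logarithmic designs for purely temporal systems, instantaneous effects can force linear designs. With visible targets, the cost is determined up to constants by $\log K$ and the depth-robustness of the admissible graph. The single-target design of the iCITRIS Voronoi benchmark has $K+1$ regimes, so it is optimal for $\mathcal V(*)$.

Our bounds concern the worst case. The counterexamples rely on exact cancellations, and we make no claim that typical systems need as many regimes. Stronger assumptions can remove the cost. If all the functions $\partial_k\Delta_j(c,\cdot)$ with $k\in\mathrm{pa}(j)\cup\{j\}$ are jointly linearly independent, the proof of Lemma 7 works for every design.

The lower bounds also apply to larger classes with multidimensional variables or observation noise, whereas the upper bounds are proved only for noiseless scalar systems. The best constant in front of $\delta(G)$ remains open.

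## A Proofs

### A.1 Preliminaries

We write $\Lambda|_A$ for the space of contrasts restricted to the coordinates in $A$, and $\mathbf 1_A$ for the indicator vector of $A$.

**Lemma 5.** *If $\dim\Lambda|_A=r$, then $|A|\le2^r-1$.*

*Proof.* Choose regimes $I^0,\dots,I^r$ whose differences from $I^0$ span $\Lambda|_A$. For $j\in A$, the vector $(I^k_j-I^0_j)_{k=1}^r$ lies in $\{0,1\}^r$ up to an overall sign. By (2), these vectors are nonzero and pairwise nonproportional. ∎

In particular, every design has at least $\lfloor\log K\rfloor+2$ regimes.

### A.2 Proof Step 1: A Set without Probes Carries a Hidden Symmetry

Measure-preserving maps are a classical source of non-identifiability (Hyvärinen and Pajunen, 1999). Here a single map must work for every past and every regime, although the intervention effects vary independently with the past.

**Lemma 6.** *If a nonempty set $A$ has no source probe, some system in $\mathcal T(G)$ has a hidden symmetry. If $A$ has no point probe either, the system can be chosen in $\mathcal V(G)$.*

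*Proof.* By (2), $|A|\ge3$. Let $B=\operatorname{src}(A)$ and fix $o\in B$. For each $j\in A\setminus B$, choose a $G$-parent $k(j)\in A$. Put

$$z_j(c)=c_j-c_o\quad(j\in A),\qquad z_j(c)=c_j\quad(j\notin A).$$

Then $c_o$ and $z=(z_j)_{j\ne o}$ are linear coordinates on $\mathbb R^K$.

**Weights that the design cannot detect.** Let $\Gamma\subseteq\mathbb R^A$ be the orthogonal complement of $\Lambda|_A$. No nonzero element of $\Lambda|_A$ is supported in $B$, so the restriction map $\Gamma\to\mathbb R^B$ is onto. For $b\in B$, choose $\gamma^b\in\Gamma$ that restricts to $e_b$.

Also choose $\gamma^*\in\Gamma$ with $\gamma_o^*\ne0$. If $A$ has no point probe, no coordinate vanishes identically on $\Gamma$, and we choose $\gamma^*$ with all coordinates nonzero. Define

$$(\gamma_j(u))_{j\in A}=\gamma^*+\sum_{b\in B\setminus\{o\}}\tanh(z_b(u))\,\gamma^b,\qquad \gamma_j(u)=\tanh z_j(u)\quad(j\notin A).$$

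The first vector lies in $\Gamma$. Hence $\kappa(u)=\sum_{j\in A}I_j\gamma_j(u)$ is the same for all $I\in\mathcal D$.

**Mechanisms.** Let $g$ be the density of $\frac12\mathcal N(-\frac\pi2,1)+\frac12\mathcal N(\frac\pi2,1)$. Its characteristic function $e^{-\omega^2/2}\cos(\pi\omega/2)$ vanishes at $\omega=1$. Consequently, $g(x)(1+\frac12\cos(x-\beta))$ is a positive probability density for every $\beta$.

Let $g_a$ be the probability density proportional to $g(x)e^{ax}$. For $j\in A\setminus B$, put $\theta_j=c_j-c_{k(j)}-z_j(u)$. We use the following mechanisms.

| Variable | $p_j$ | $q_j$ |
|---|---|---|
| $j=o$ | $g_{-\kappa(u)}(c_o)$ | $g_{\gamma_o(u)-\kappa(u)}(c_o)$ |
| $j\in A\setminus B$ | $g(c_j)(1+\frac12\cos\theta_j)$ | $g_{\gamma_j(u)}(c_j)$ |
| all other $j$ | $g(c_j)$ | $g_{\gamma_j(u)}(c_j)$ |

This is a system of the form (1), and its instantaneous edges $k(j)\to j$ lie in $G$.

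**Variability.** Differentiation gives

$$\nabla\Delta_j=\gamma_j(u)\,e_j+\frac{\sin\theta_j}{2+\cos\theta_j}\,(e_j-e_{k(j)}),$$

where the second term is present only for $j\in A\setminus B$.

Fix any $c$, and consider a linear relation among the functions $\partial_j\Delta_j(c,\cdot)$. For $j\notin B$, the $j$-th function varies with $z_j(u)$ and no other function does, so its coefficient is zero. The remaining functions are the nonzero constant $\gamma_o^*$ and $\gamma_b^*+\tanh z_b(u)$ for $b\in B\setminus\{o\}$. They are linearly independent, which proves (T).

For $j\in A\setminus B$, choose $u$ with $\theta_j=0$ and $z_b(u)=0$ for all $b\in B$. Then $\nabla\Delta_j=\gamma_j^*e_j$. The other variables have no instantaneous parents. Thus (V) holds when all coordinates of $\gamma^*$ are nonzero.

**Symmetry.** For $I\in\mathcal D$, the exponential factors of the variables in $A$ have the combined exponent

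$$\sum_{j\in A}I_j\gamma_j(u)c_j-\kappa(u)c_o=\sum_{j\in A}I_j\gamma_j(u)z_j(c).$$

The angles $\theta_j$ depend on $c$ only through $z(c)$, and all mechanisms depend on $u$ only through $z(u)$. Therefore, for some functions $H_I$,

$$P(c\mid u,I)=W(c)\,H_I(z(c),z(u)),\qquad W(c)=\prod_{j\in A}g(c_j).\tag{4}$$

For fixed $z$, let $F_z$ be the distribution function of the density in $c_o$ that is proportional to $W$. It is strictly increasing. It is also jointly smooth in $(c_o,z)$, since $W$ is a finite sum of Gaussian functions. Define the smooth involution

$$\Phi(c_o,z)=\big(F_z^{-1}(1-F_z(c_o)),\ z\big).$$

It fixes $z$ and satisfies $W(\Phi(c))\,|\det D\Phi(c)|=W(c)$. By (4), it satisfies (3) with $\hat P=P$.

In the original coordinates, $\Phi_j-\Phi_o=c_j-c_o$ for $j\in A\setminus\{o\}$. If $\Phi$ were componentwise, $\Phi_o$ would therefore be a translation of $c_o$. But $\Phi_o$ decreases in $c_o$ for fixed $z$. So $\Phi$ is a hidden symmetry. ∎

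### A.3 Proof Step 2: Probes Allow Removing One Variable at a Time

Combining log-density differences across regimes (Varıcı et al., 2024) and recursively removing sinks (e.g., Cao et al., 2026) are established techniques. The final monotone transport argument follows Brehmer et al. (2022) and Wendong et al. (2023). The new ingredient is the probe condition.

**Lemma 7.** *Let $\mathcal S$ satisfy (T), and let $\hat{\mathcal S}$ be any system equivalent to it. Suppose that one of the following holds.*

1. *Both instantaneous graphs lie in $G$, and $G$ has a topological order with this property: for every vertex $i$, each nonempty set of vertices preceding $i$ has a probe $\lambda$ with $\lambda_i=0$. Point probes are allowed only if $\mathcal S$ satisfies (V).*
2. *$\mathcal S$ satisfies (V), and $\Lambda=\mathbb R^K$.*

*Then $f$ is componentwise, and the two systems have the same instantaneous and temporal graphs.*

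*Proof.* In case 1, number the variables along the given order. In case 2, use a topological order of $\hat{\mathcal S}$; the vectors $e_j$ then supply all the point probes we need.

We prove the following claim by downward induction on $i$:

> The set $\{1,\dots,i\}$ is closed under instantaneous parents in both systems, and $f_{\le i}$ is a diffeomorphism of $\mathbb R^i$ that depends only on $c_{\le i}$.

The claim is trivial for $i=K$. Assume it for some $i\ge2$. In each system, the marginal density of the first $i$ variables is the product of the first $i$ mechanisms, and $f_{\le i}$ transports one marginal to the other. The Jacobian cancels in log-ratios between regimes. Hence every contrast satisfies

$$\sum_{j\le i}\lambda_j\Delta_j(c,u)=\sum_{j\le i}\lambda_j\hat\Delta_j(f_{\le i}(c),f(u)).$$

Fix $c$ in the dense open set on which the assumptions hold, and let $\xi=(Df_{\le i})^{-1}e_i$. On the right-hand side, only $\hat\Delta_i$ depends on $\hat c_i$. Differentiating along $\xi$ gives

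$$\sum_{j<i}\lambda_j\,\xi\cdot\nabla\Delta_j(c,u)=0\quad\text{for all }u,\text{ whenever }\lambda_i=0.\tag{5}$$

Consider the set

$$A=\{j<i:\ \xi_j\ne0\ \text{ or }\ \xi\cdot\nabla\Delta_j(c,\cdot)\not\equiv0\}.$$

Suppose that $A$ is nonempty, and take a probe $\lambda$ of $A$ with $\lambda_i=0$. All terms of (5) outside $A$ vanish.

- If $\lambda$ is a point probe at $j$, then (5) says $\xi\cdot\nabla\Delta_j\equiv0$. By (V), $\xi_j=0$, contradicting $j\in A$.
- If $\lambda$ is a source probe, take any $j\in A\cap\operatorname{supp}\lambda$. Its parents precede $i$ and lie outside $A$, so $\xi$ vanishes on them. Thus $\xi\cdot\nabla\Delta_j=\xi_j\partial_j\Delta_j$. By (5) and (T), all these $\xi_j$ vanish, again contradicting $j\in A$.

So $A$ is empty, and $\xi$ is a nonzero multiple of $e_i$. It follows that $\partial_if_j=0$ and $\partial_i\Delta_j=0$ for all $j<i$. By continuity, both identities hold everywhere.

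The second identity shows that $i$ is not a parent of any $j<i$. The first shows that $f_{<i}$ depends only on $c_{<i}$. The inverse of $Df_{\le i}$ has the same block triangular form, so the first $i-1$ components of $f_{\le i}^{-1}$ give a smooth inverse of $f_{<i}$. This completes the induction.

Now fix $i$ and a regime with $I_i=1$, which exists by (2). Dividing the marginal density identities for $i$ and $i-1$ yields

$$q_i(c_i\mid u)=\hat q_i(f_i(c)\mid f(u))\,|\partial_if_i(c)|.$$

For fixed $u$ and every $c_{<i}$, the bijection $f_i(c_{<i},\cdot)$ therefore transports the same positive density to the same positive density. The derivative $\partial_if_i$ never vanishes, so its sign is constant. A monotone transport with a prescribed direction is unique, and hence $f_i$ depends only on $c_i$.

Finally, $p_i$ and $q_i$ are the conditional densities of $C_i$ given its predecessors and the past, in regimes with $I_i=0$ and $I_i=1$ respectively. A componentwise diffeomorphism preserves the set of coordinates on which they depend. ∎

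### A.4 Proof Step 3: Counting Regimes

**Peeling sequences.** Suppose that every nonempty set has a probe. Start with $A_0=[K]$. At step $k$, choose a probe $\lambda^k$ of $A_{k-1}$ and put

$$R_k=A_{k-1}\cap\operatorname{supp}\lambda^k,\qquad A_k=A_{k-1}\setminus R_k.$$

Stop when the set is empty. On $A_{k-1}$, the contrast $\lambda^k$ is nonzero and all earlier contrasts vanish. The chosen contrasts are therefore linearly independent, and there are at most $|\mathcal D|-1$ steps.

**Lower bound in Theorem 2.** If $\mathcal D$ identifies $\mathcal V(G)$, Lemma 6 provides a peeling sequence. Let $S$ consist of the vertices removed by probes that are not source probes. These vertices account for $|S|$ steps.

Every other vertex is removed by a source probe, strictly after all its parents. The vertices of a path in $G-S$ are thus removed in distinct source steps. We obtain

$$|\mathcal D|-1\ge|S|+\operatorname{depth}(G-S)\ge\delta(G).$$

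The logarithmic bound follows from Lemma 5.

**Upper bound in Theorem 2.** Let $S$ attain $\delta(G)$, and put $s=|S|$. Partition the other vertices into layers $L_1,\dots,L_D$ by their depth in $G-S$.

Take a topological order of $G$. The vertices of $S$ cut the remaining vertices into intervals $J_0,\dots,J_s$, which may be empty. Sort each interval by increasing layer. The order remains topological, because every edge of $G-S$ leads to a higher layer.

Our design consists of the observational regime and the following target sets:

- the $s$ singletons in $S$;
- the $D$ layers;
- the $s$ intervals $J_1,\dots,J_s$;
- the $\lceil\log K\rceil$ sets given by the digits of a binary numbering of the vertices.

Its size is at most $1+2s+D+\lceil\log K\rceil\le2\delta(G)+\lceil\log K\rceil+1$.

The indicators of all these sets are contrasts. By taking linear combinations, so are $\mathbf 1_{[K]}$ and $\mathbf 1_{J_0}$. For $i\ne j$, some digit set or its complement contains $j$ but not $i$, which proves (2).

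We verify case 1 of Lemma 7. Let $A$ be a nonempty set of vertices preceding $i$. If $A$ contains some $j\in S$, use the point probe $e_j$. Otherwise, let $L_\ell$ be the lowest layer that meets $A$, so that $A\cap L_\ell\subseteq\operatorname{src}(A)$. If $i\notin L_\ell$, use $\mathbf 1_{L_\ell}$.

It remains to treat $i\in L_\ell$. Let $J$ be the interval that contains $i$. By the sorting, $A\cap J\subseteq L_\ell$. At least one of three cases applies.

1. *$A\cap L_\ell\not\subseteq J$.* The contrast $\mathbf 1_{L_\ell}-\mathbf 1_J$ vanishes at $i$. Its support in $A$ is $(A\cap L_\ell)\setminus J$, so it is a source probe.
2. *$A\cap L_\ell\subseteq J$ and $A\not\subseteq L_\ell$.* Let $L_{\ell'}$ be the next layer that meets $A$. The vertices of $A\cap L_{\ell'}$ lie in intervals before $J$. A parent in $A$ of such a vertex would lie in $A\cap L_\ell\subseteq J$, contrary to the topological order. Thus $\mathbf 1_{L_{\ell'}}$ is a source probe, and it vanishes at $i$.
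3. *$A\subseteq L_\ell$.* Every vertex of $A$ is a source. Take any $j\in A$ and use the contrast from (2).

Lemma 7 now proves Theorem 2. ∎

**The criterion in Theorem 3.** Necessity is Lemma 6. For sufficiency, take a peeling sequence of source probes. Listing $R_1,R_2,\dots$ in turn gives a topological order.

Let $i\in R_k$, let $A$ be a nonempty set of preceding vertices, and let $R_\ell$ be the first block that meets $A$. If $\ell<k$, then $\lambda^\ell$ is a source probe of $A$ that vanishes at $i$. If $\ell=k$, all vertices of $A$ are sources, and (2) supplies the probe. So Lemma 7 applies.

**The bounds in Theorem 3.** In a peeling sequence of source probes, every vertex of depth at least $\ell$ lies in $A_{\ell-1}$. The independent contrasts $\lambda^1,\dots,\lambda^{\ell-1}$ vanish on this set, so $\dim\Lambda|_{A_{\ell-1}}\le|\mathcal D|-\ell$. Lemma 5 gives $n_\ell<2^{|\mathcal D|-\ell}$, which is the lower bound.

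For the upper bound, let $r=\max_\ell(\ell+\lceil\log n_\ell\rceil)$. Give the vertices distinct binary strings of length $r$, such that a vertex of depth $\ell$ has its first 1 at position $\ell$. This is possible because $2^{r-\ell}\ge n_\ell$.

Use the observational regime and one regime per position. No indicator is constant, and no two are equal or complementary, so this is a design. If $\ell$ is the smallest depth occurring in a set $A$, then regime $\ell$ targets exactly the vertices of depth $\ell$ within $A$. It is therefore a source probe. ∎

### A.5 Proof of Theorem 4

**(a)** Necessity is Proposition 1, and sufficiency is case 2 of Lemma 7. The equality $\Lambda=\mathbb R^K$ requires $K+1$ regimes. The observational regime together with the $K$ single-target regimes attains it.

**(b)** We perturb a symmetric density by odd functions, as in Azzalini and Capitanio (2003). Let $Q(x)\propto(1+|x|^2)^{-(K+1)/2}$ be the multivariate Cauchy density, and put $\rho(a,b)=1+\frac12\tanh a\tanh b$. Given the previous observation $v\in\mathbb R^K$, define the observed transition by

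$$p(x\mid v,I)=Q(x)\prod_{j:I_j=0}\rho(x_j,v_j).\tag{6}$$

For the order $1,\dots,K$, take the triangular diffeomorphism

$$h_j(c)=c_j\prod_{l<j}\sqrt{1+c_l^2}.$$

We have $1+|h(c)|^2=\prod_j(1+c_j^2)$ and $\det Dh=\prod_j(1+c_j^2)^{(K-j)/2}$. Hence

$$Q(h(c))\det Dh(c)=\prod_jq_j(c_j),\qquad q_j(c_j)\propto(1+c_j^2)^{-(j+1)/2}.$$

Set $p_j=q_j(c_j)\,\rho(h_j(c),h_j(u))$. This integrates to one, because $q_j$ is even and $h_j$ is odd in $c_j$. It depends on every $c_l$ with $l<j$. We have obtained a system with a complete instantaneous graph that generates (6) in every regime.

As a function of $v=h(u)$, the derivative $\partial_j\Delta_j$ depends only on $v_j$ and vanishes exactly when $v_j=0$. This proves (T).

Equation (6) is invariant under permuting the coordinates of $x$, $v$ and $I$ simultaneously. The construction therefore works for all $K!$ orders. In the system for a given order, $x_j$ depends on $c_l$, for $l\neq j$, exactly when $l$ precedes $j$. So no two of these systems are related componentwise.

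Among more than $K!$ equivalent systems in $\mathcal T(*)$, two would share a topological order. Under all $2^K$ regimes, Theorem 3 makes those two componentwise related. ∎

### A.6 The Remaining Assumptions of iCITRIS

The systems of Proposition 1 and Lemma 6 are acyclic and causally sufficient. They have full support and partially-perfect interventions. We check the two remaining assumptions of iCITRIS.

**No symmetry of a single mechanism.** Assumption 4 of Lippe et al. (2023a) excludes any nonidentity diffeomorphism of $c_j$ that preserves its mechanisms for every past. Such a map must be decreasing, so its fixed point is a common median of all these laws.

In Proposition 1, every mean varies with $u$. In Lemma 6, the median of $g_a$ is strictly increasing in $a$, which covers all $j\notin A\setminus B$. For $j\in A\setminus B$, suitable pasts give $p_j=g(x)(1+\frac12\cos x)$ and $p_j=g(x)(1+\frac12\sin x)$. The only decreasing symmetry of the first density is $x\mapsto-x$, and it does not preserve the second.

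**Faithfulness.** We understand this assumption as follows: for each past and each regime, the transition law is faithful to the instantaneous graph that remains after the interventions. It holds for a Gaussian star with nonzero weights.

In Lemma 6, the graph is a forest without colliders. Consider a path that avoids a given conditioning set. The conditional density along the path is a product of positive vertex weights and edge factors $\phi(c_j)^\top M_j\phi(c_{k(j)})$, where $\phi=(1,\cos,\sin)^\top$ and $M_j$ is invertible. Integrating out an interior vertex inserts a positive definite Gram matrix. The joint density of the two endpoints thus has rank three as a kernel, so the endpoints are conditionally dependent.
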